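# Deep regression learning with the kernel estimate of Shannon's error entropy: which kernels work?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deep neural network regression from strongly mixing observations when the error law is unknown and the network minimizes the kernel plug-in estimate of the Shannon entropy of its residuals. We show that the choice of the kernel decides whether this method works. Call $K$ admissible if $K(x-y)\{K(x)+K(y)\}-K(x)K(y)$ is positive semidefinite. For small bandwidths, fixed or vanishing, the non-penalized and the sparse-penalized estimators are consistent uniformly over bounded error laws if and only if $K$ is admissible. The Laplace, Cauchy and logistic kernels are admissible. The Gaussian kernel and the compactly supported kernels are not. For every smooth admissible kernel and every fixed bandwidth, we prove oracle inequalities with no smoothing bias. When the errors are innovations, these give the Gaussian minimax rate over composition Hölder classes, up to a logarithmic factor, for every error law. No density, moment or symmetry is required.

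## 1. Introduction

Deep neural networks (DNN) trained by least squares attain nearly minimax regression rates, from independent observations [16, 13] and from time series [9]. The minimum error entropy (MEE) principle [3] replaces the variance of the residuals by their entropy, with the aim of handling non-Gaussian errors.

Consider observations $(X_1,Y_1),\dots,(X_n,Y_n)$ of a stationary process satisfying
$$Y_t=h_0(X_t)+\xi_t, \tag{1.1}$$
where the $\xi_t$ are i.i.d. with law $P$ and $\xi_t$ is independent of $X_t$. Kengne and Wade [8] obtain rates for MEE-based DNN estimators when $P$ has a known density. For an unknown density they propose the plug-in entropy
$$\widetilde R_n(h)=-\frac1n\sum_{i=1}^n\log\Big(\frac1n\sum_{j=1}^nK_b\big(Y_i-h(X_i)-Y_j+h(X_j)\big)\Big), \tag{1.2}$$
where $K_b=K(\cdot/b)/b$. This entropy estimate goes back to [1]. The corresponding non-penalized (NPDNN) and sparse-penalized (SPDNN) estimators are
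$$\widetilde h_{n,NP}\in\operatorname*{argmin}_{h\in\mathcal H(L_n,N_n,B_n,F,S_n)}\widetilde R_n(h),\qquad 
\widetilde h_{n,SP}\in\operatorname*{argmin}_{h\in\mathcal H(L_n,N_n,B_n,F)}\big[\widetilde R_n(h)+J_n(h)\big]. \tag{1.3}$$
The network classes and the penalty $J_n$ are defined in Section 2. The theory of (1.3) is left open in [8, Section 6]. Since (1.2) is unchanged when a constant is added to $h$, we measure the error, as in [7, 5], by
$$\mathcal E(h)=\operatorname{Var}\big(h(X_0)-h_0(X_0)\big).$$

The closest work is that of Wang, Zhou and Lin [18]. They consider the criterion (1.2) for i.i.d. data, with $b\to0$ and a twice continuously differentiable density that is bounded below on its support. Their bound contains a bias term $b^2$, and their computations use the Gaussian kernel. Parametric versions are studied in [19, 20]. For Rényi's quadratic entropy, Fan, Hu, Wu and Zhou [5] use Fourier analysis to obtain the rate $n^{-1/2}$ at a fixed bandwidth for two families of symmetric errors. Heavy tails can also be handled by Huber or quantile losses [4, 14], which are not entropy criteria.

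In the works on entropy criteria, the kernel is Gaussian or is subject only to routine regularity conditions. Yet the reason to minimize entropy is that adding an independent variable $h_0(X_0)-h(X_0)$ to the error increases it, and kernel smoothing need not preserve this property. We therefore ask: *for which kernels do the estimators (1.3) work whatever the error law?*

The answer has two parts.

- One explicit condition on $K$, which does not involve the bandwidth, is necessary and sufficient for uniform consistency (Theorem 3.2). When it fails, as it does for the Gaussian kernel, the worst-case error stays bounded away from zero even if $b\to0$.
- When it holds and $K$ is smooth, any fixed bandwidth gives an oracle inequality with no bias term (Theorem 4.1). For innovation errors, this yields the Gaussian minimax rate up to logarithms for every law $P$, including discrete laws and laws of infinite entropy (Corollary 4.2).

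The population version of (1.2) is, up to a constant, the similarity-sensitive entropy of order one of Leinster and Cobbold [10]. A sufficient condition for its concavity was conjectured in [6]. Miller [12] disproved that conjecture and proved concavity for the Laplace kernel on the line. Our proofs use a criterion for concavity, established in Lemma 7.3.

Section 2 gives the notation and the assumptions. Section 3 treats consistency and Section 4 gives the error bounds. Section 5 contains examples, Section 6 a discussion, and Section 7 the proofs.

## 2. Notations, assumptions and deep neural networks

### 2.1 Notations and assumptions

A *law* is a probability measure. For a finite signed measure $v$ on $\mathbb R$, write $Kv(x)=\int K(x-y)\,v(dy)$. For a compactly supported finite positive measure $p$, set
$$\Phi_b(p)=\int\log(K_bp)\,dp,\qquad \Phi=\Phi_1 .$$
These are finite by Lemma 7.1. Thus $-\widetilde R_n(h)$ is the value of $\Phi_b$ at the empirical law of the residuals. If $\mu_h$ denotes the law of $(h_0-h)(X_0)$, then $Y_0-h(X_0)$ has law $P*\mu_h$.

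The translate of $p$ by $t$ is denoted by $p^t$. We write $a_n\lesssim a_n'$ if $a_n\le Ca_n'$, and $a_n\asymp a_n'$ if this holds in both directions. The positive constants $c,C$ may change from line to line.

We use the following assumptions. Assumption (A2) is in force throughout.

- **(A0)** $X_t\in[0,1]^d$ and $\|h_0\|_\infty\le F$.
- **(A1)** The process $(X_t,Y_t)$ is stationary and strongly mixing, with coefficients $\alpha(j)\le\overline\alpha e^{-c_\alpha j}$ for some $\overline\alpha,c_\alpha>0$.
- **(A2)** $K$ is an even continuous probability density, non-increasing on $[0,\infty)$, with $K(x)<K(0)$ for $x\ne0$.
- **(A3)** $K>0$, and $\log K$ has bounded derivatives of orders one, two and three.
- **(A4)** The errors are innovations: $\xi_t$ is independent of $(X_s,\xi_{s-1})_{s\le t}$ for every $t$.

Assumption (A4) holds for i.i.d. data, for exogenous covariates and for autoregressions. It serves only to remove one remainder term in Theorem 4.1.

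**Definition 2.1.** The kernel $K$ is *admissible* if the function
$$M(x,y)=K(x-y)\{K(x)+K(y)\}-K(x)K(y)$$
is positive semidefinite, that is, $\sum_{i,j}v_iv_jM(x_i,x_j)\ge0$ for all finite families of real numbers $x_i,v_i$.

Clearly $K_b$ is admissible if and only if $K$ is.

### 2.2 Deep neural networks

Let $\mathcal H(L,N,B,F)$ be the class of ReLU networks $h:[0,1]^d\to\mathbb R$ with at most $L$ hidden layers and width at most $N$, such that $\|h\|_\infty\le F$ and the vector $\theta(h)$ of weights and shifts satisfies $\|\theta(h)\|_\infty\le B$. The subclass with at most $S$ non-zero parameters is $\mathcal H(L,N,B,F,S)$.

As in [9, 8], the penalty is $J_n(h)=\sum_j\pi_{\lambda_n,\tau_n}(|\theta_j(h)|)$, where $\pi_{\lambda_n,\tau_n}$ is non-decreasing, vanishes at $0$, and equals $\lambda_n$ on $(\tau_n,\infty)$. The tuning parameters satisfy the following condition.

- **(A5)** For some $\nu_1,\nu_2>0$ and $\nu>4$, we have $1\le L_n\lesssim\log n$, $\max(d,2)\le N_n\lesssim n^{\nu_1}$, $1\le B_n\lesssim n^{\nu_2}$, and
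$$\lambda_n\asymp\frac{(\log n)^\nu}{n},\qquad \tau_n\le\eta_n:=\frac1{n(L_n+1)\big((N_n+1)B_n\big)^{L_n+1}} .$$

We write $\widetilde h_n$ for either estimator in (1.3) and $\mathcal H_n$ for its class, and we read $J_n=0$ for the NPDNN. Any measurable minimizer up to an additive error $1/n$ may be used.

## 3. Consistency of the kernel MEE-based NPDNN and SPDNN

We first determine when the population criterion $h\mapsto-\Phi_b(P*\mu_h)$ identifies $h_0$.

**Proposition 3.1.**

1. *Let $K$ be admissible. For all $R,\overline b,\varepsilon>0$ there is $c>0$ such that
$$\Phi_b(P*\mu)\le\Phi_b(P)-c$$
whenever $b\le\overline b$, $P$ and $\mu$ are laws on $[-R,R]$, and $\operatorname{Var}(\mu)\ge\varepsilon$.*
2. *Let $K$ be inadmissible. For every sufficiently small $\ell>0$ there are $b_0,c>0$ and laws $P_b$, $0<b\le b_0$, with even $C^\infty$ densities supported in $[-1,1]$, such that
$$\Phi_b(P_b*\mu)\le\Phi_b\big(P_b*\tfrac12(\delta_0+\delta_\ell)\big)-c$$
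for all $b\le b_0$ and all compactly supported laws $\mu$ with $\operatorname{Var}(\mu)\le c$.*

In both parts $c$ is independent of the bandwidth. This leads to the following dichotomy.

**Theorem 3.2.** *Assume (A5) with $\nu>7$, and let $6\le S_n=o(n/(\log n)^6)$. Let the bandwidths $b_n$ be bounded, with $nb_n/(\log n)^4\to\infty$.*

1. *Let $K$ be admissible. Assume (A0) and*
$$\inf_{h\in\mathcal H_n}\big[\|h-h_0\|_\infty/b_n+J_n(h)\big]\to0. \tag{3.1}$$
*Then, for every $R>0$, $\mathbb E[\mathcal E(\widetilde h_n)]\to0$ uniformly over all error laws on $[-R,R]$ and all processes satisfying (A1) with given constants.*
2. *Let $K$ be inadmissible. There are $b_0,c>0$, depending only on $K$ and $F$, and even $C^\infty$ densities $f_b$ supported in $[-1,1]$, with the following property. Let the data be i.i.d., with $h_0=0$, error density $f_{b_n}$, and $X_0$ uniform on $([0,\frac13]\cup[\frac23,1])\times[0,1]^{d-1}$. If $b_n\le b_0$ for all $n$, then*
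$$\mathbb P\big(\mathcal E(\widetilde h_n)\ge c\big)\to1 .$$

Condition (3.1) asks the networks to approximate $h_0$ more finely than the bandwidth. It holds for $h_0=0$, so the failure in part 2 is due to the kernel. It also holds in the setting of Corollary 4.2 when $\phi_n=o(b_n^2)$.

For a constant bandwidth, part 2 gives inconsistency at one smooth, symmetric, compactly supported density. For $b_n\to0$ the density changes with $n$, and what fails is uniform consistency.

## 4. Error bounds for the kernel MEE-based NPDNN and SPDNN

In this section the bandwidth $b>0$ is fixed and $P$ is an arbitrary law on $\mathbb R$. Set
$$\omega_n=\begin{cases}0&\text{if (A4) holds},\\[2pt] \displaystyle\inf_{T\ge1}\big[T/n+\mathbb P(|\xi_0|>T)\big]&\text{otherwise.}\end{cases}$$
Note that $\omega_n\to0$ for every $P$.

**Theorem 4.1.** *Assume (A0), (A1), (A3) and (A5), and let $K$ be admissible. There are $C$ and $n_0$ such that, for $n\ge n_0$,*
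$$\mathbb E[\mathcal E(\widetilde h_{n,NP})]\le C\Big(\inf_{h\in\mathcal H_n}\mathcal E(h)+\frac{(S_n+1)(\log n)^4}{n}+\omega_n\Big),$$
$$\mathbb E[\mathcal E(\widetilde h_{n,SP})]\le C\Big(\inf_{h\in\mathcal H_n}\big[\mathcal E(h)+J_n(h)\big]+\frac{(\log n)^4}{n}+\omega_n\Big).$$
*The constants do not depend on $h_0$ or on the law of $X_0$, and they are uniform over any tight family of laws $P$.*

*If $\mathbb E\xi_0=0$, put $\check h_n=\widetilde h_n+n^{-1}\sum_i(Y_i-\widetilde h_n(X_i))$. Then $\mathbb E\|\check h_n-h_0\|^2_{2,P_{X_0}}$ satisfies the same bounds with the additional term $2\mathbb E[\xi_0^2]/n$.*

**Class of composition Hölder functions.** Following [16], let $\mathcal G$ be the class of functions $g_k\circ\dots\circ g_0$ on $[0,1]^d$, where $k$ and the intermediate dimensions are fixed. Each component of $g_i$ depends on at most $t_i$ coordinates and belongs to a $\beta_i$-Hölder ball of radius $\mathcal K^*$. Put
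$$\beta_i^*=\beta_i\prod_{j>i}(\beta_j\wedge1),\qquad\phi_n=\max_{0\le i\le k}n^{-2\beta_i^*/(2\beta_i^*+t_i)} .$$
The case $k=0$, $t_0=d$ is an ordinary Hölder class.

The proof of [16, Theorem 1] provides constants $L_0,N_0,S_0,C$ with the following property. If $F\ge\max(\mathcal K^*,1)$ and $n$ is large, then for every $h_0\in\mathcal G$ there is a network
$$h^\circ\in\mathcal H(L_0\log n,\ N_0n\phi_n,\ 1,\ F,\ S_0n\phi_n\log n)\quad\text{with}\quad\|h^\circ-h_0\|_\infty^2\le C\phi_n. \tag{4.1}$$

**Corollary 4.2.** *In Theorem 4.1, take $L_n\ge L_0\log n$, $N_n\ge N_0n\phi_n$, $F\ge\max(\mathcal K^*,1)$ and $S_n=\lceil S_0n\phi_n\log n\rceil$. Then*
$$\sup_{h_0\in\mathcal G}\mathbb E[\mathcal E(\widetilde h_{n,NP})]\lesssim\phi_n(\log n)^5+\omega_n,\qquad
\sup_{h_0\in\mathcal G}\mathbb E[\mathcal E(\widetilde h_{n,SP})]\lesssim\phi_n(\log n)^{\nu+1}+\omega_n .$$
*For centered errors with finite variance, the same bounds hold for $\mathbb E\|\check h_n-h_0\|^2_{2,P_{X_0}}$.*

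For Gaussian errors, $\phi_n$ is the minimax rate for the squared $L_2$ error, under the conditions on the design and the class in [16, Theorem 3]. Under (A4), a single estimator with a fixed bandwidth therefore attains this rate for $\mathcal E$, up to logarithms, at every error law. The SPDNN does so without knowing the sparsity level.

## 5. Examples

The Subbotin densities $C_r\exp(-|x|^r/r)$ serve as error laws in [8]. Used as kernels, they show a sharp threshold.

**Proposition 5.1.**

1. *The Subbotin kernel is admissible if and only if $r\le1$.*
2. *The Cauchy kernel $1/(\pi(1+x^2))$ and the logistic kernel $1/(2+2\cosh x)$ are admissible and satisfy (A3).*
3. *No compactly supported kernel is admissible. Student kernels with sufficiently many degrees of freedom are inadmissible.*

The case $r=1$ also follows from [12, Theorem 4.4] and Lemma 7.3. Part 2 of Theorem 3.2 applies to the Gaussian, Epanechnikov, triangular and biweight kernels. The Student example shows that heavy tails, positive definiteness and (A3) together do not suffice.

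As a dependent model, take $X_t=(T(Y_{t-1}),\dots,T(Y_{t-d}))$ for a measurable map $T:\mathbb R\to[0,1]$, and errors with any positive continuous density $f$. The conditional density of $Y_t$ is at least $\inf_{|u|\le F}f(\cdot-u)$. Doeblin's condition therefore holds in $d$ steps, and the stationary solution satisfies (A1) and (A4). Corollary 4.2 applies with $\omega_n=0$, however heavy the tails of $f$ are.

Without (A4), Subbotin errors of any parameter $r>0$ give $\omega_n\lesssim(\log n)^{1/r}/n$, which is negligible. A finite moment of order $\kappa>0$ gives $\omega_n\lesssim n^{-\kappa/(1+\kappa)}$.

## 6. Discussion

The criterion (1.2) need not estimate the true entropy well. What matters is that its population version increases under convolution, and admissibility characterizes this property. By Lemma 7.3 and identity (7.6), admissibility also has a simple meaning: the residuals of the Nadaraya–Watson smoother with kernel $K$ never have a larger sum of squares than the data.

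The results have some limits. The counterexample densities are multimodal, and the constant $c$ obtained for them is small. Theorem 4.1 requires a fixed bandwidth and (A3), so for the Laplace kernel we prove consistency only. We do not know whether $\omega_n$ can be removed without (A4). Finally, the question of efficiency raised in [8] is not addressed here.

## 7. Proofs of the main results

### 7.1 Preliminary lemmas

Fix $a>0$ with $K(a)>0$. For a function $\chi\ge0$, put $\chi^*(z)=\sup_{|y-z|\le a}\chi(y)$. By (A2), $K^*$ is integrable. We will pass between bandwidths through the identity
$$\Phi_b(\text{law of }U)=\Phi(\text{law of }U/b)-\log b .$$
The first lemma is a form of the covering lemma of kernel regression [2].

**Lemma 7.1.** *For every finite positive measure $p$ and every Borel $\chi\ge0$,*
$$\int\frac{\chi}{Kp}\,dp\le\frac1{aK(a)}\int\chi^*(z)\,dz.$$
*In particular, $\int K(x-y)/Kp(y)\,p(dy)\le C$ for all $x$ and $p$.*

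*Proof.* Partition $\mathbb R$ into intervals $I$ of length $a$. On $I$ we have $Kp\ge K(a)p(I)$. Hence $I$ contributes at most $\sup_I\chi/K(a)\le\int_I\chi^*/(aK(a))$. ∎

**Lemma 7.2.** *Let all measures be positive and compactly supported, and let $|\beta|$ denote the mass of $\beta$.*

*(a) If $p,p'$ are the laws of $U,U'$ with $|U-U'|\le\delta$, then $|\Phi(p)-\Phi(p')|\le\varpi(\delta)$. Here $\varpi$ depends only on $K$, and $\varpi(\delta)\to0$ as $\delta\to0$.*

*(b) If $\alpha+\beta$ is a law, then $\Phi(\alpha+\beta)\le\Phi(\alpha)+C|\beta|$. If two laws $p,p'$ on $[-R,R]$, $R\ge1$, are within total variation distance $\epsilon\le1$, then $|\Phi(p)-\Phi(p')|\le C\epsilon\log(eR/\epsilon)$.*

*(c) For a fixed number of laws $\alpha_j$ and positive weights $w_j$ of sum one,*
$$\Phi\Big(\sum_jw_j\alpha_j\Big)=\sum_jw_j\big(\log w_j+\Phi(\alpha_j)\big)+o(1),$$
*uniformly in the $\alpha_j$, as the smallest distance between their supports tends to infinity.*

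*(d) On laws, $\Phi$ is weakly upper semicontinuous. It is weakly continuous on the laws supported in a fixed compact set.*

*Proof.* (a) Let $D_\delta(x)=\sup_{|u|\le2\delta}K(x+u)-K(x)$. Using $\log z\le z-1$ and Lemma 7.1,
$$\Phi(p')-\Phi(p)=\mathbb E\log\frac{Kp'(U')}{Kp(U)}\le\iint\frac{D_\delta(x-y)}{Kp(x)}\,p(dx)\,p(dy)\le C\int D_\delta^* .$$
The last integral tends to zero by dominated convergence. Now exchange $p$ and $p'$.

(b) We have
$$\Phi(\alpha)+\Phi(\beta)\le\Phi(\alpha+\beta)\le\Phi(\alpha)+\int\frac{K\beta}{K\alpha}\,d\alpha+|\beta|\log K(0)\le\Phi(\alpha)+C|\beta| .$$
If $\beta$ is supported in $[-R,R]$, then $\int d\beta/K\beta\le CR$. Jensen's inequality gives $\Phi(\beta)\ge-|\beta|\log(CR/|\beta|)$. Apply these bounds to $p$ and to $p'$, with $\alpha=p\wedge p'$.

(c) Put $\beta_j=w_j\alpha_j$. The remainder lies between $0$ and $\sum_{i\ne j}\int K\beta_i/K\beta_j\,d\beta_j$. If the supports are at distance at least $D$, Lemma 7.1 bounds each term by $C\int_{|z|\ge D-a}K^*$.

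(d) The weakly continuous functionals $\int\log(Kp+\eta)\,dp$ decrease to $\Phi(p)$ as $\eta\downarrow0$. On $[-R,R]$ the difference is at most $\eta\int dp/Kp\le C\eta R$. ∎

**Lemma 7.3.** *$K$ is admissible if and only if $\Phi$ is convex on the finitely supported laws. In that case*
$$K(x+u)\ge K(x)K(u)^2/(4K(0)^2)\quad\text{for all }x,u, \tag{7.1}$$
*so $K>0$. Moreover, for every compactly supported law $p$, with $q=Kp$, the second derivative of $\Phi$,*
$$\mathcal Q_p(v,w)=\int\frac{Kv}{q}\,dw+\int\frac{Kw}{q}\,dv-\int\frac{Kv\,Kw}{q^2}\,dp,$$
*is then positive semidefinite on the compactly supported signed measures.*

*Proof.* Fix a finite set $S\subset\mathbb R$ and a positive probability vector $p$ on $S$. Let $\mathbf K=(K(x-y))_{x,y\in S}$, $\mathbf P=\operatorname{diag}(p)$ and $\mathbf Q=\operatorname{diag}(\mathbf Kp)$. The Hessian of $\Phi$ at $p$ is
$$\mathbf H=\mathbf Q^{-1}\mathbf K+\mathbf K\mathbf Q^{-1}-\mathbf K\mathbf Q^{-1}\mathbf P\mathbf Q^{-1}\mathbf K .$$
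Since $\mathbf Hp=\mathbf 1$, we have $(v+sp)^T\mathbf H(v+sp)=v^T\mathbf Hv+s^2$ whenever $\sum_xv_x=0$. Convexity is therefore equivalent to $\mathbf H\succeq0$ for all $S$ and $p$.

Each of the two properties in the lemma implies that $\mathbf K\succeq0$ for all $S$:

- If $\mathbf H\succeq0$ and $\mathbf Kv=\lambda v$, then $2\lambda\,v^T\mathbf Q^{-1}v\ge v^T\mathbf Hv\ge0$.
- If $K$ is admissible, use $2K(x-y)=\int M(x-z,y-z)\,dz+\int K(x-z)K(y-z)\,dz$.

By Bochner's theorem, the Fourier transform $\widehat K$ is then non-negative and integrable. It is positive near $0$, so $v^T\mathbf Kv=(2\pi)^{-1}\int\widehat K(\omega)|\sum_xv_xe^{i\omega x}|^2d\omega>0$ for $v\ne0$. Hence $\mathbf K$ is invertible.

With $\mathbf U=\mathbf K^{-1}\mathbf Q\mathbf K$, multiplication gives
$$\mathbf U^T\mathbf H\mathbf U=\mathbf K\mathbf Q+\mathbf Q\mathbf K-\mathbf K\mathbf P\mathbf K=\sum_{z\in S}p_z\big(M(x-z,y-z)\big)_{x,y\in S}.$$
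Thus admissibility implies $\mathbf H\succeq0$. For the converse, take $0\in S$ and let $p\to\delta_0$.

If $K$ is admissible, then $K(x-y)\{K(x)+K(y)\}$ is positive semidefinite. Its minor at the points $x$ and $x+u$ gives $K(u)^2K(x)^2\le4K(0)^2K(x)K(x+u)$, which is (7.1). The last claim follows by approximating the measures by finitely supported ones, since $K$ is continuous and positive. ∎

**Discretization of the networks.** By induction on the layers, changing every parameter of a network in $\mathcal H_n$ by at most $\eta$, within $[-B_n,B_n]$, changes its output by at most $\eta(L_n+1)((N_n+1)B_n)^{L_n+1}$; compare [13].

Given $h\in\mathcal H_n$, set to zero its parameters of modulus at most $\eta_n$, and round the others toward zero to multiples of $\eta_n$. The resulting network $\overline h$ satisfies $\|\overline h-h\|_\infty\le1/n$. It has at most $S_n$ non-zero parameters in the NPDNN case, and at most $J_n(h)/\lambda_n$ in the SPDNN case.

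Let $\mathcal N_s$ be the set of rounded networks with at most $s$ non-zero parameters. Counting architectures, positions and values gives, for some $C_1\ge1$,
$$\log|\mathcal N_s|\le C_1(s+1)(\log n)^2. \tag{7.2}$$

**Bernstein's inequality.** Let $W_i$ be a fixed centered function of $(X_i,\xi_i)$, bounded by $M_0$. Under (A1), Theorem 2 of [11] gives
$$\mathbb P\Big(\Big|\sum_{i=1}^nW_i\Big|\ge y\Big)\le2\exp\Big(-\frac{cy^2}{nv^2+M_0^2+yM_0(\log n)^2}\Big),$$
where $v^2=\operatorname{Var}W_0+2\sum_{j\ge1}|\operatorname{Cov}(W_0,W_j)|$.

If $\operatorname{Var}W_0\le V$, the $j$-th covariance is at most $\min(V,4M_0^2\alpha(j))$ in modulus. Hence $v^2\le C(V\log n+M_0^2/n)$. Put $\gamma_n=(\log n)^2/n$. For $n\ge3$ and $x\ge1$, with probability at least $1-2e^{-x}$,
$$\Big|\frac1n\sum_{i=1}^nW_i\Big|\le C\big(\sqrt{V\gamma_nx}+M_0\gamma_nx\big). \tag{7.3}$$

### 7.2 Proof of Proposition 3.1

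**Part 1.** Put $\Gamma_b(P,t)=\Phi_b(P)-\Phi_b(\frac12(P+P^t))$. This is non-negative by convexity and translation invariance. If $U,U'$ are independent with law $\mu$, then $P*\mu=\mathbb E[\frac12(P^U+P^{U'})]$. Convexity and weak continuity give
$$\Phi_b(P)-\Phi_b(P*\mu)\ge\mathbb E\,\Gamma_b(P,U-U'). \tag{7.4}$$
If $\operatorname{Var}(\mu)\ge\varepsilon$, then $\mathbb P(|U-U'|\ge\sqrt\varepsilon)\ge\varepsilon/(4R^2)$. Since $\Gamma_b$ is even in $t$, it suffices to bound it below uniformly over $b\le\overline b$, $P$ on $[-R,R]$ and $\sqrt\varepsilon\le t\le2R$.

Let $v=P^t-P$ and $p_s=P+sv$, and form $\mathcal Q$ with the kernel $K_b$. Taylor's formula gives
$$\Gamma_b(P,t)=\frac12\int_0^1\min(s,1-s)\,\mathcal Q_{p_s}(v,v)\,ds .$$
Let $w_s$ be signed measures with $\mathcal Q_{p_s}(w_s,w_s)\le W$. By the Cauchy–Schwarz inequality for $\mathcal Q_{p_s}$, for $0<\epsilon<1/2$,
$$\Gamma_b(P,t)\ge\frac{\epsilon}{2W}\Big(\int_\epsilon^{1-\epsilon}\mathcal Q_{p_s}(v,w_s)\,ds\Big)^2. \tag{7.5}$$

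*Small bandwidths.* For a law $p$, let $Tu=K_b(up)/K_bp$. For bounded functions $u,\varphi$, expanding the definition gives
$$\mathcal Q_p(up,\varphi p)=\int u\varphi\,dp-\int(u-Tu)(\varphi-T\varphi)\,dp. \tag{7.6}$$
Take $p=p_s$ with $s\in[\frac14,\frac34]$, $u=dv/dp_s$, $\varphi(x)=x$ and $w_s=\varphi p_s$. Then $|u|\le4$, $|Tu|\le 4$ and $\int u\varphi\,dp_s=t$. By (7.6) we may take $W=9R^2$. After rescaling, Lemma 7.1 gives
$$\int|\varphi-T\varphi|\,dp_s\le C\int K^*(z)\min\{b(|z|+a),6R\}\,dz,$$
which tends to zero with $b$. So there is $b_1>0$ such that $\mathcal Q_{p_s}(v,w_s)\ge t/2$ for $b\le b_1$. Inequality (7.5) with $\epsilon=1/4$ gives the required bound for these bandwidths.

*Bandwidths in $[b_1,\overline b]$.* By Lemma 7.2(d), $\Gamma_b(P,t)$ is continuous on the compact set of triples under consideration. It suffices to show that it is positive for $t>0$, and we may rescale to $b=1$. The gradient of $\Phi$ at $p$ is
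$$G_p(x)=\log Kp(x)+\int\frac{K(x-y)}{Kp(y)}\,p(dy).$$
Lemma 7.1 and differentiation of $s\mapsto G_{p_s}(x)$ give
$$\log KP\le G_P\le\log KP+C,\qquad G_P(x-t)-G_P(x)=\int_0^1\mathcal Q_{p_s}(v,\delta_x)\,ds. \tag{7.7}$$
If $\Gamma_1(P,t)=0$, then $\mathcal Q_{p_s}(v,v)=0$, and hence $\mathcal Q_{p_s}(v,\delta_x)=0$, for all $s$ and $x$. The finite function $G_P$ is then periodic. This is impossible, because it tends to $-\infty$ at infinity.

**Part 2.** We first work with $b=1$. By Lemmas 7.3 and 7.2(d), there are finitely supported laws $p_0,p_1$ such that
$$\gamma:=\Phi(\overline p)-\tfrac12\big(\Phi(p_0)+\Phi(p_1)\big)>0,\qquad\overline p=\tfrac12(p_0+p_1).$$
We may take $p_0$ and $p_1$ symmetric. Indeed, translate both by the same large amount, average each with its mirror image, and use Lemma 7.2(c).

The error law will alternate copies of $p_0$ and $p_1$, so that a long shift mixes them. It will also contain heavy atoms, which make short shifts unprofitable.

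*Step 1: the weight of the atoms.* Put $H(\mu)=\log K(0)-\Phi(\mu)\ge0$. We claim that there is $C_2>0$ such that, for all compactly supported laws $\mu$,
$$\Phi(p_i*\mu)-\Phi(p_i)\le\gamma/4+C_2H(\mu),\qquad i=0,1. \tag{7.8}$$
The left side is bounded above. If the claim failed, there would thus be an index $i$ and laws $\mu_k$ with $H(\mu_k)\to0$ for which the left side exceeds $\gamma/4$. Then $\sup_xK\mu_k(x)\to K(0)$. By (A2), suitable translates of $\mu_k$ converge weakly to $\delta_0$. This contradicts upper semicontinuity.

Set $\epsilon=1/(1+C_2)$.

*Step 2: the error law.* For an integer $m$ and a spacing $D$, define the symmetric law
$$P=\frac{\epsilon}{2m}\sum_{k=-m}^{m}w_k\,(p_{k\bmod2})^{kD}+\frac{1-\epsilon}{2m}\sum_{k=-m}^{m-1}\delta_{(k+1/2)D},$$
where $w_{\pm m}=\frac12$ and $w_k=1$ otherwise. The copies of each $p_i$ have total mass $\epsilon/2$. Below, $o(1)$ refers to $D\to\infty$ with $m$ fixed. By Lemma 7.2(c), $\Phi(P)=\Phi^\circ+o(1)$ for a constant $\Phi^\circ$.

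Convolution with $\mu^\circ=\frac12(\delta_0+\delta_D)$ turns the interior copies of $p_0$ and $p_1$ into copies of $\overline p$, and leaves the interior atoms unchanged. The exceptions are a bounded number of end clusters, each of mass $O(1/m)$. By Lemma 7.2(c),
$$\Phi(P*\mu^\circ)=\Phi^\circ+\epsilon\gamma+O\big((\log m)/m\big)+o(1).$$
Fix $m$ so large that $\Phi(P*\mu^\circ)\ge\Phi^\circ+\frac34\epsilon\gamma+o(1)$.

*Step 3: laws of small variance.* If $\mu'$ is supported in an interval of length $D/4$, the clusters of $P*\mu'$ remain separated. Lemma 7.2(c) and (7.8) give, uniformly in $\mu'$,
$$\Phi(P*\mu')=\Phi^\circ+\frac\epsilon2\sum_{i=0}^1\big[\Phi(p_i*\mu')-\Phi(p_i)\big]-(1-\epsilon)H(\mu')+o(1)\le\Phi^\circ+\frac{\epsilon\gamma}4+o(1).$$

Now let $\operatorname{Var}(\mu)\le c_1D^2$. By Chebyshev's inequality, $\mu=(1-\theta)\mu'+\theta\mu''$, with $\mu'$ as above and $\theta\le64c_1$. Lemma 7.2(b) gives $\Phi(P*\mu)\le(1-\theta)\Phi(P*\mu')+C\theta$. Hence, for a small $c_1$ independent of $D$ and for all large $D$,
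$$\Phi(P*\mu)\le\Phi(P*\mu^\circ)-\epsilon\gamma/4 .$$

Convolve $P$ with an even $C^\infty$ density of small fixed support. By Lemma 7.2(a), the last inequality persists with margin $\epsilon\gamma/8$. Finally, for $\ell\le1/(2m)$, take $D=\ell/b$ and let $P_b$ be the image of this law under $x\mapsto bx$. It is supported in $[-1,1]$ for small $b$, and the claim holds with $c=\min(c_1\ell^2,\epsilon\gamma/8)$. ∎

### 7.3 Proof of Theorem 3.2

The argument of each logarithm in (1.2) lies between $K_b(0)/n$ and $K_b(0)$. Comparison with the zero network therefore gives $J_n(\widetilde h_n)\le2\log n$. We first show that, uniformly over the models considered,
$$\sup_{h\in\mathcal H_n,\ J_n(h)\le2\log n}\big|\widetilde R_n(h)+\Phi_{b_n}(P*\mu_h)\big|\to0\quad\text{in probability}. \tag{7.9}$$

The roundings of these networks belong to $\mathcal N_{s_n}$, with $s_n=S_n$ or $s_n=\lfloor2\log n/\lambda_n\rfloor$. In both cases $s_n=o(n/(\log n)^6)$.

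Fix $\delta\in(0,1)$. All residuals lie in a fixed bounded interval, which we cover by $m\le C/(\delta b_n)$ cells of length $\delta b_n$. For each network in $\mathcal N_{s_n}$ and each union of cells, apply (7.3) to the centered indicator that the residual lies in this union, with $x=m+\log|\mathcal N_{s_n}|+\log n$. With probability at least $1-2/n$, the empirical and true cell probabilities are then, for all these networks, within total variation distance
$$\epsilon_n=C\sqrt{\gamma_nx}=o(1/\log n).$$
By rescaling and Lemma 7.2(a) and (b), the supremum in (7.9) is at most
$$2\varpi\big(1/(nb_n)\big)+2\varpi(\delta)+C\epsilon_n\log\big(C/(b_n\epsilon_n)\big)$$
on this event. Letting $n\to\infty$ and then $\delta\to0$ proves (7.9).

Consequently, for any $h_n^\circ\in\mathcal H_n$ with $J_n(h_n^\circ)\to0$,
$$\Phi_{b_n}(P*\mu_{\widetilde h_n})\ge\Phi_{b_n}(P*\mu_{h_n^\circ})-o_{\mathbb P}(1). \tag{7.10}$$

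For part 1, choose $h_n^\circ$ from (3.1). By Lemma 7.2(a), the right side of (7.10) is $\Phi_{b_n}(P)-o_{\mathbb P}(1)$. Part 1 of Proposition 3.1, with $\max(R,2F)$ in place of $R$, shows that $\mathcal E(\widetilde h_n)\to0$ in probability. Since $\mathcal E(\widetilde h_n)$ is bounded, it also converges in mean.

For part 2, choose $\ell\le\min(F,\frac13)$ in part 2 of Proposition 3.1, and let $f_b$ be the density of $P_b$. The network
$$h^\circ(x)=-3\ell\big[(x_1-\tfrac13)_+-(x_1-\tfrac23)_+\big]$$
belongs to $\mathcal H_n$ and has six non-zero parameters. Moreover $\mu_{h^\circ}=\frac12(\delta_0+\delta_\ell)$. The proposition and (7.10) give $\mathbb P(\mathcal E(\widetilde h_n)\le c)\to0$. ∎

### 7.4 Proof of Theorem 4.1

Replacing $K$ by $K_b$, we assume that $b=1$. By (A3), $|K^{(j)}|\le CK$ for $j\le3$, and
$$|\widetilde R_n(h)-\widetilde R_n(h')|\le C\|h-h'\|_\infty. \tag{7.11}$$

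The population entropy may be infinite, so we work with differences. Put $A=4F+2$. For a law $\Pi$ on $\mathbb R\times[-A,A]$ and $t\in[0,1]$, define
$$\Delta_\Pi(t)=\int\log\frac{\int K(e+tu-e'-tu')\,\Pi(de',du')}{\int K(e-e')\,\Pi(de',du')}\ \Pi(de,du).$$
The integrand and its first two derivatives in $t$ are bounded.

**Step 1: quadratic growth.** We show that there is $c_0>0$ such that, for every law $\mu$ on $[-A,A]$,
$$\Delta_{P\otimes\mu}'(0)=0,\qquad\Delta_{P\otimes\mu}(1)\le-c_0\operatorname{Var}(\mu). \tag{7.12}$$
The constant depends on $P$ only through a number $R_0$ with $P([-R_0,R_0])\ge\frac12$.

The first identity holds because $\iint(u-u')\,\mu(du)\mu(du')=0$. For the inequality we may assume that $P$ has compact support: condition $P$ on $[-j,j]$ and use bounded convergence as $j\to\infty$. Then $\Delta_{P\otimes\mu}(1)=\Phi(P*\mu)-\Phi(P)$. By (7.4), it suffices to prove that $\Gamma_1(P,t)\ge ct^2$ for $0<t\le2A$. We use the notation $v$, $p_s$ and $G_P$ of Section 7.2.

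By (7.7), $G_P(0)\ge\log(K(R_0)/2)$. Since $KP$ is a density, it is at most $1/D$ at some point of $[0,D]$. As $\log KP$ is Lipschitz, some positive multiple $mt\le D+2A$ satisfies $KP(mt)\le C/D$. Fix $D$ so large that (7.7) forces $G_P(mt)\le G_P(0)-1$. By telescoping, some $x\in\{t,2t,\dots,mt\}$ satisfies
$$\int_0^1\mathcal Q_{p_s}(v,\delta_x)\,ds=G_P(x-t)-G_P(x)\ge c_2t,\qquad c_2=\frac1{D+2A}.$$

Let $q_s=Kp_s$ and $k_s(y)=K(x-y)/q_s(y)$. Then
$$\mathcal Q_{p_s}(v,\delta_x)=\frac{Kv(x)}{q_s(x)}+\int k_s\,dv-\int k_s\frac{Kv}{q_s}\,dp_s .$$
The functions $\log KP$ and $\log k_s$ have bounded Lipschitz constants. Hence $|Kv|\le Ctq_s$ and $|\int k_s\,dv|\le Ct\int k_s\,dp_s$. Lemma 7.1 gives $|\mathcal Q_{p_s}(v,\delta_x)|\le C_3t$. Also, $x$ lies in a fixed bounded interval, so $\mathcal Q_{p_s}(\delta_x,\delta_x)\le2K(0)/q_s(x)\le C$.

Apply (7.5) with $w_s=\delta_x$ and $\epsilon=c_2/(4C_3)\le\frac14$. The integral there is at least $c_2t/2$. This proves (7.12).

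**Step 2: the second derivative.** For $k=0,1,2$, let $m_k$ be the image of $u^k\,\Pi(de,du)$ under $(e,u)\mapsto x=e+tu$, and let $q=Km_0$. Differentiation gives
$$\Delta_\Pi''(t)=\int\big[u^2W_0(x)+uW_1(x)+W_2(x)\big]\,d\Pi=\sum_{k=0}^2\int W_{2-k}\,dm_k,$$
where
$$W_0=\frac{K''m_0}{q}-\Big(\frac{K'm_0}{q}\Big)^2,\quad W_1=\frac{2K'm_0\,K'm_1}{q^2}-\frac{2K''m_1}{q},\quad W_2=\frac{K''m_2}{q}-\Big(\frac{K'm_1}{q}\Big)^2 .$$
By the Cauchy–Schwarz inequality, the bracket is at most $C(u^2+Km_2(x)/q(x))$ in modulus. Lemma 7.1 therefore gives
$$|\Delta_\Pi''(t)|\le C\int u^2\,d\Pi. \tag{7.13}$$

*Claim.* For every $\epsilon>0$ there are $\eta\in(0,1]$ and a finite set $\mathcal V$ of bounded functions of $(e,u)$, containing the constant $1$, with the following property. Let $\mu$ be a law on $[-A,A]$, and let $\sigma>0$ satisfy $\sigma^2\ge\int u^2d\mu$. If
$$\Big|\int u^k\varphi\,d(\Pi-P\otimes\mu)\Big|\le\eta\sigma^k\qquad(\varphi\in\mathcal V,\ k=0,1,2), \tag{7.14}$$
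then $|\Delta_\Pi''(t)-\Delta_{P\otimes\mu}''(t)|\le\epsilon\sigma^2$ for all $t\in[0,1]$.

To prove this, mark with a bar the objects associated with $P\otimes\mu$. Taking $\varphi=1$ and $k=2$ in (7.14) shows that $\int|u|^kd\Pi\le2\sigma^k$ for $k\le2$. Split the integral defining $\Delta''$ with the cutoff $\chi(x)=\min\{1,(R+1-|x|)_+\}$.

By Lemma 7.1, the part weighted by $1-\chi$ is at most $C\int T_R\,dm_2$ in modulus, where
$$T_R(y)=1-\chi(y)+\int_{|z|\ge R-a}K^*(z-y)\,dz .$$
The functions $T_R$ are Lipschitz and uniformly bounded, and they tend to zero locally uniformly as $R\to\infty$. Moreover
$$\int T_R\,d\overline m_2\le\sigma^2\int\sup_{|u|\le A}T_R(e+u)\,P(de).$$
We can thus fix $R\ge R_0$ such that $C\int T_R\,d\overline m_2\le\epsilon\sigma^2/4$. This choice is uniform over a tight family of laws $P$.

Let $\mathcal U$ consist of the following functions:

- the function $T_R$;
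- the functions $K^{(j)}(x-\cdot)$ with $j\le2$ and $|x|\le R+1$;
- all 1-Lipschitz functions supported in $[-R-1,R+1]$.

This family is uniformly Lipschitz and totally bounded in the sup-norm. Hence the family of functions $(e,u)\mapsto\psi(e+tu)$, with $\psi\in\mathcal U$ and $t\in[0,1]$, is totally bounded. Let $\mathcal V$ be a finite $\eta$-net of it, together with the constant $1$. Then (7.14) implies
$$\Big|\int\psi\,d(m_k-\overline m_k)\Big|\le5\eta\sigma^k\qquad(\psi\in\mathcal U,\ t\in[0,1],\ k\le2).$$
In particular, the two parts weighted by $1-\chi$ contribute at most $(\epsilon/2+C\eta)\sigma^2$.

On $[-R-1,R+1]$ we have $\overline q\ge c_R>0$, so $q\ge c_R/2$ if $\eta$ is small. On this interval $|W_j-\overline W_j|\le C_R\eta\sigma^j$, and $\chi\overline W_j$ is Lipschitz with constant $C_R\sigma^j$. Hence
$$\Big|\int\chi W_{2-k}\,dm_k-\int\chi\overline W_{2-k}\,d\overline m_k\Big|\le C_R\eta\sigma^2 .$$
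Choosing $\eta$ small proves the claim.

**Step 3: the first derivative.** Let $\widehat P$ be the empirical law of $\xi_1,\dots,\xi_n$, and let $\widehat q=K\widehat P$. If $\Pi$ is the empirical law of the pairs $(\xi_i,g(X_i))$, then $\Delta_\Pi'(0)=n^{-1}\sum_ia_ig(X_i)$, where
$$a_i=\frac{K'\widehat P(\xi_i)}{\widehat q(\xi_i)}+\int\frac{K'(\xi_i-y)}{\widehat q(y)}\,\widehat P(dy).$$
We have $|a_i|\le C$ by Lemma 7.1, and $\sum_ia_i=0$ by translation invariance.

We construct a decomposition $a_i=a_i'+r_i$, not depending on $g$, with two properties. First, $\overline r^2=n^{-1}\sum_ir_i^2$ satisfies
$$\mathbb E\,\overline r^2\le C(\gamma_n+\omega_n). \tag{7.15}$$
Second, let $|g|\le A$, $\mathbb Eg(X_0)=0$, $\lambda\in(0,1]$ and $x\ge1$. Then, with probability at least $1-2e^{-x}$,
$$\Big|\frac1n\sum_ia_i'g(X_i)\Big|\le C\lambda\Big(\mathbb Eg(X_0)^2+\frac1n\sum_ig(X_i)^2\Big)+\frac{C\gamma_nx}{\lambda}. \tag{7.16}$$

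*With (A4).* We use the martingale of sampling without replacement, as in [17]. Let
$$\mathcal F_{i-1}=\sigma(\widehat P,\xi_1,\dots,\xi_{i-1},X_1,\dots,X_i).$$
By (A4), the vector $(\xi_i,\dots,\xi_n)$ is independent of $(\xi_1,\dots,\xi_{i-1},X_1,\dots,X_i)$. Permuting its coordinates leaves $\widehat P$ unchanged, so it is exchangeable given $\mathcal F_{i-1}$. Also, $\sum_{j\ge i}a_j=-\sum_{j<i}a_j$ is $\mathcal F_{i-1}$-measurable. Therefore
$$r_i:=\mathbb E[a_i\mid\mathcal F_{i-1}]=\frac1{n-i+1}\sum_{j\ge i}a_j .$$
The $a_j$ are exchangeable with sum zero, so $\mathbb E[a_ja_k]\le0$ for $j\ne k$. Hence $\mathbb Er_i^2\le C/(n-i+1)$, which gives (7.15).

The variables $a_i'g(X_i)$ are martingale differences, bounded by the predictable quantities $C|g(X_i)|$. Hoeffding's lemma gives
$$\mathbb E\exp\Big(\pm\lambda\sum_ia_i'g(X_i)-C\lambda^2\sum_ig(X_i)^2\Big)\le1,$$
and (7.16) follows from Markov's inequality.

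*Without (A4).* Put $q=KP$, $\vartheta=1/(q+1/n)$ and $k(z,y)=K'(z-y)(\vartheta(z)+\vartheta(y))$. Define $a_i'=\int k(\xi_i,y)\,P(dy)$. This is a function of $\xi_i$ alone, and it is bounded by $C$ by Lemma 7.1. Since $\xi_i$ and $X_i$ are independent, $a_i'g(X_i)$ is centered, and (7.3) gives (7.16).

With $\zeta=1-\vartheta\widehat q$, the remainder is
$$r_i=\frac{K'\widehat P(\xi_i)}{\widehat q(\xi_i)}\zeta(\xi_i)+\int\frac{K'(\xi_i-y)}{\widehat q(y)}\zeta(y)\,\widehat P(dy)+\int k(\xi_i,y)\,(\widehat P-P)(dy).$$
By the Cauchy–Schwarz inequality and Lemma 7.1, the first two terms have empirical mean square at most $C\int\zeta^2d\widehat P$. Since $\zeta=\vartheta(q+1/n-\widehat q)$ and the errors are i.i.d.,
$$\mathbb E[\zeta(\xi_1)^2\mid\xi_1=z]\le C\vartheta(z)^2\big(q(z)/n+1/n^2\big)=C\vartheta(z)/n .$$
As $k(z,z)=0$, the third term has second moment at most
$$\frac2n\iint k^2\,dP\,dP\le\frac Cn\int q\vartheta^2\,dP\le\frac Cn\int\vartheta\,dP .$$
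Finally, Lemma 7.1 gives $n^{-1}\int\vartheta\,dP\le CT/n+\mathbb P(|\xi_0|>T)$ for all $T\ge1$. This proves (7.15).

**Step 4: conclusion.** Fix $h^\circ\in\mathcal H_n$ and add it to $\mathcal N_0$. For $h\in\mathcal N_s$, let
$$g_h=h_0-h-\mathbb E(h_0-h)(X_0),$$
so that $|g_h|\le A$ and $\mathbb Eg_h(X_0)^2=\mathcal E(h)$. Let $\Pi_h$ be the empirical law of the pairs $(\xi_i,g_h(X_i))$. Its mean is $P\otimes\mu$, where $\mu$ is the law of $g_h(X_0)$. Translation invariance and Taylor's formula give
$$\widetilde R_n(h_0)-\widetilde R_n(h)=\Delta_{\Pi_h}'(0)+\int_0^1(1-t)\Delta_{\Pi_h}''(t)\,dt. \tag{7.17}$$

Take $\epsilon=c_0/5$ in the claim of Step 2. For $x\ge1$ and a constant $\Lambda\ge1$, put
$$x_s=x+2C_1(s+1)(\log n)^2,\qquad\sigma^2=\sigma^2(h,s)=\mathcal E(h)+\Lambda\gamma_nx_s .$$

Consider first the indices $s$ with $\Lambda\gamma_nx_s\le A^2$, for which $\sigma^2\le2A^2$. At level $x_s$, (7.3) bounds the left side of (7.14) by $C\Lambda^{-1/2}\sigma^k$ for $k=0,1,2$. Choose $\lambda$ small in (7.16), and then $\Lambda$ large. By (7.2) and a union bound, with probability at least $1-Ce^{-x}$, all these $s$ and all $h\in\mathcal N_s$ satisfy (7.14) together with
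$$\frac1n\sum_ig_h(X_i)^2\le2\sigma^2,\qquad|\Delta_{\Pi_h}'(0)|\le\epsilon\sigma^2+\sqrt2\,\sigma\overline r\le2\epsilon\sigma^2+C\overline r^2. \tag{7.18}$$

We work on this event. By (7.12) and the claim, the integral in (7.17) is at most $-c_0\mathcal E(h)+\epsilon\sigma^2/2$. By (7.13), it is at least $-C\sigma^2$. Hence
$$\frac{c_0}2\sigma^2(h,s)-C(\gamma_nx_s+\overline r^2)\le\widetilde R_n(h)-\widetilde R_n(h_0)\le C\big(\sigma^2(h,s)+\overline r^2\big). \tag{7.19}$$
For the remaining indices, $\Lambda\gamma_nx_s>A^2$. Then (7.19) follows from (7.11) after enlarging $C$, and the first bound in (7.18) is trivial.

Let $\overline h$ be the rounding of $\widetilde h_n$, and let $s$ be its number of non-zero parameters. By (1.3) and (7.11),
$$\widetilde R_n(\overline h)\le\widetilde R_n(h^\circ)+J_n(h^\circ)-J_n(\widetilde h_n)+C/n .$$
Apply the lower bound in (7.19) to $(\overline h,s)$ and the upper bound to $(h^\circ,0)$. This gives
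$$\frac{c_0}2\sigma^2(\overline h,s)\le C\mathcal E(h^\circ)+J_n(h^\circ)-J_n(\widetilde h_n)+C\Big(\frac{(s+1)(\log n)^4}n+\gamma_nx+\overline r^2\Big).$$
For the NPDNN, $s\le S_n$. For the SPDNN, $\nu>4$ gives $Cs(\log n)^4/n\le s\lambda_n\le J_n(\widetilde h_n)$ for $n\ge n_0$.

In both cases $\mathcal E(\widetilde h_n)\le C\sigma^2(\overline h,s)$. Integrating the tail bound in $x$, using (7.15), and taking the infimum over $h^\circ$ proves the two oracle inequalities.

Finally,
$$\|\check h_n-h_0\|^2_{2,P_{X_0}}=\mathcal E(\widetilde h_n)+\Big(\frac1n\sum_ig_{\widetilde h_n}(X_i)+\frac1n\sum_i\xi_i\Big)^2 .$$
By (7.18), this is at most $C\sigma^2(\overline h,s)+2(n^{-1}\sum_i\xi_i)^2$ on the same event. The last assertion follows. ∎

### 7.5 Proof of Corollary 4.2

The network $h^\circ$ in (4.1) belongs to both classes. It satisfies $\mathcal E(h^\circ)\le C\phi_n$ and $J_n(h^\circ)\le\lambda_nS_n\lesssim\phi_n(\log n)^{\nu+1}$. Insert it in Theorem 4.1. ∎

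### 7.6 Proof of Proposition 5.1

By (7.1), an admissible kernel is positive and satisfies $\inf_xK(x+1)/K(x)>0$. This excludes the compactly supported kernels and the Subbotin kernels with $r>1$. Student densities converge pointwise to the Gaussian density. A finite matrix witnessing the inadmissibility of the latter therefore does the same for all large degrees of freedom.

Call an even continuous function $\psi$ with $\psi(0)=0$ *negative definite* if $\psi(x)+\psi(y)-\psi(x-y)$ is positive semidefinite. By Schoenberg's theorem, $1/(1+\psi)=\int_0^\infty e^{-s(1+\psi)}ds$ is then a positive definite function. If $K$ is proportional to $1/(1+\psi)$, then
$$\frac{M(x,y)}{K(x)K(y)}=\frac{1+\psi(x)+\psi(y)-\psi(x-y)}{1+\psi(x-y)} \tag{7.20}$$
is a product of positive semidefinite functions, hence positive semidefinite. The choice $\psi(x)=x^2$ gives the Cauchy kernel.

For the logistic kernel,
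$$\frac{M(x,y)}{K(x)K(y)}=\operatorname{sech}^2\frac{x-y}2+2\sinh\frac x2\,\sinh\frac y2\,\operatorname{sech}\frac{x-y}2 .$$
This is positive semidefinite because $\operatorname{sech}$ is a positive definite function. For both kernels, (A3) follows by differentiation.

It remains to treat the Subbotin kernels with $r\le1$. For a complex Schwartz function $w$, put
$$I_K(w)=\iint M(x,y)\overline{w(x)}w(y)\,dx\,dy=2\operatorname{Re}\langle K*w,K\cdot w\rangle-\Big|\int K\cdot w\Big|^2 .$$
Plancherel's theorem gives $I_K(w)=(2\pi)^{-2}I_{\widehat K}(\widehat w)$. By (7.20) applied to $\widehat K$, it suffices to show that $1/\widehat K-1$ is negative definite.

For $r\le1$, the function $K$ is completely monotone on $(0,\infty)$. Thus $K(x)=\int e^{-s|x|}\rho(ds)$ for a positive measure $\rho$, and
$$\widehat K(\omega)=\int\frac{2s}{s^2+\omega^2}\,\rho(ds)$$
is a Stieltjes function of $\omega^2$. The reciprocal of a non-zero Stieltjes function is a Bernstein function [15, Theorem 7.3]. Since $\widehat K(0)=1$, it follows that
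$$1/\widehat K(\omega)-1=\beta\omega^2+\int(1-e^{-s\omega^2})\,\rho'(ds)$$
for some $\beta\ge0$ and some positive measure $\rho'$. This function is negative definite. ∎
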